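\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hin}{h_{\rm in}}
\newcommand{\hout}{h_{\rm out}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}\ }
\newcommand{\sq}{\hfill\rule{1.5mm}{1.5mm}\par\medskip}

\title{The worst-case error of balanced truncation for linear switched systems as a function of the dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the error bound for mode-wise balanced truncation of linear switched systems can be improved. The worst case is taken over systems of any order whose balanced Gramians satisfy Lyapunov inequalities with decay rate $M$, and whose reset maps increase the associated energies by a factor of at most $\kappa$. For a dwell time $\mu$, let $\rho=\kappa e^{-M\mu}$.

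For $\rho<1$, the best constant in an error bound of the form proposed by Gosea, Petreczky, Antoulas and Fiter is $\sqrt\kappa\,\big(2+\Theta(\ln\frac1{1-\rho})\big)$. For $\rho\geqslant1$, no constant independent of the number of modes exists.

In two cases we find the worst-case error exactly. For two modes, one discarded state per mode and $\rho\leqslant 1$, it is a piecewise algebraic function of $\rho$. For $\rho=1$ and any number of modes, it is $2\sqrt\kappa$ times the sum of the distinct discarded singular values of all modes, however large the gap to the retained ones. In particular, the known bound for linear hybrid systems is sharp.
\end{abstract}

\section{Introduction}

Model order reduction replaces a large dynamical system by a small one with nearly the same input-output behavior. Balanced truncation (BT) \cite{Mo81} is often the method of choice because its accuracy is known in advance. For a stable linear time-invariant system, the $L_2$ gain of the error is at most twice the sum of the discarded Hankel singular values \cite{En84,Gl84}. This bound is attained by large classes of systems (see \cite{RDEG}).

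A linear switched system (LSS) moves between finitely many linear subsystems, called modes, and its state may be reset at each switch. If all modes share one pair of Gramians, the classical bound carries over \cite{PWL13}. Other approaches use generalized Lyapunov equations, with error bounds that need further assumptions or are a posteriori; see \cite{PGB18} and the recent overview in \cite{KMUV26}.

Gosea, Petreczky, Antoulas and Fiter \cite{GPAF17} balance each mode in its own coordinates. They state the bound $\|y-\hat y\|_2\leqslant2\beta\|u\|_2$ for a sufficiently long dwell time, where $\beta$ is formed from \emph{maxima} over the modes of the discarded singular values. Gosea, Petreczky, Leth, Wisniewski and Antoulas \cite{GPLWA20} later removed the dwell time for resets that do not increase energy. Their bound is twice the \emph{sum} over all modes. A similar loss appears in the bounds for time-varying systems \cite{LB03,SR04}, which deteriorate when the discarded values oscillate. These are all upper bounds. They do not show whether the dwell time in \cite{GPAF17}, or the sum in \cite{GPLWA20}, is needed.

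We show that both are needed, and we determine the trade-off between them. Suppose that the balanced Gramians certify a decay rate $M$ in every mode, and that a reset multiplies the associated energies by at most $\kappa$ (Definition \ref{def:bal}). For a dwell time $\mu$, put $\rho=\kappa e^{-M\mu}$. The following statements concern the worst case over all such systems, with no limit on their order.

\begin{enumerate}
\item For two modes, one discarded state per mode and $\rho\leqslant1$, we compute the worst-case error exactly (Theorem \ref{th:two}). If the discarded values are $a>b$, it equals $2\sqrt\kappa\,a$ precisely when $M\mu\geqslant\ln\kappa+2\ln(a/b)$.
\item For $\rho=1$, the worst-case error is $2\sqrt\kappa$ times the sum of all distinct discarded values (Theorem \ref{th:crit}). A gap between retained and discarded values does not reduce it.
\item For $\rho<1$ and an unrestricted number of modes, the best constant $c$ in $\|y-\hat y\|_2\leqslant c\beta\|u\|_2$ satisfies
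\[
2+c_0\ln\frac1{1-\rho}\;\leqslant\;\frac{c}{\sqrt\kappa}\;\leqslant\;2+\ln\frac1{1-\rho},
\]
with an absolute constant $c_0>0$ (Theorem \ref{th:law}). For $\rho\geqslant 1$ we have $c=\infty$.
\end{enumerate}

The factor $\sqrt\kappa$ is absent from \cite{GPAF17}. It cannot be dropped at any dwell time, even for Gramians that solve the coupled Lyapunov equations of that paper (Remark \ref{rem:false}).

The main construction keeps a large amount of energy in the retained states. Small changes of this reservoir carry the contribution of one discarded state through the modes in which that state does not exist. The resets that achieve this come from a matrix version of Ameur's theorem on Hilbert couples \cite{Am03}.

Section 2 defines the systems and the quantities to be estimated. Section 3 contains two lemmas on Gramians and reset maps. The upper bounds and the matching examples are in Section 4, first for two modes and then for $D$ modes. Section 5 evaluates the formulas in one case, and Section 6 concludes.

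\section{Linear switched systems}

An LSS $\Sigma$ with modes $q\in\{1,\ldots,D\}$, $D\geqslant2$, is given by real matrices $A_q\in\mathbb R^{n_q\times n_q}$, $B_q$, $C_q$ and reset maps $K_{p,q}\in\mathbb R^{n_q\times n_p}$ for $p\neq q$. A switching signal selects mode $q_i$ on $(T_{i-1},T_i]$, where $T_0=0$ and $q_{i+1}\ne q_i$. The dynamics are
\[
\dot x=A_{q_i}x+B_{q_i}u,\qquad y=C_{q_i}x,\qquad x(T_i^+)=K_{q_i,q_{i+1}}x(T_i),\qquad x(0)=0 .
\]
The signal has dwell time $\mu>0$ if $T_i-T_{i-1}\geqslant\mu$ for all $i$.

\begin{definition}\label{def:bal}
Let $M\geqslant0$ and $\kappa\geqslant1$. The system is $(M,\kappa)$-balanced with Gramians $\Lambda_q=\diag(\sigma_{q,1},\ldots,\sigma_{q,n_q})$, $\sigma_{q,1}\geqslant\cdots\geqslant\sigma_{q,n_q}>0$, if for all $p\ne q$
\begin{gather}
A_q\Lambda_q+\Lambda_qA_q^T+M\Lambda_q+B_qB_q^T\leqslant0,\qquad
A_q^T\Lambda_q+\Lambda_qA_q+M\Lambda_q+C_q^TC_q\leqslant0,\label{F}\\
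K_{p,q}\Lambda_pK_{p,q}^T\leqslant\kappa\Lambda_q,\qquad
K_{p,q}^T\Lambda_qK_{p,q}\leqslant\kappa\Lambda_p .\label{R}
\end{gather}
\end{definition}

After balancing, the Gramians of \cite{GPAF17} solve the coupled Lyapunov equations
\begin{equation}\label{CL}
\begin{aligned}
A_q\Lambda_q+\Lambda_qA_q^T+\textstyle\sum_{p\ne q}K_{p,q}\Lambda_pK_{p,q}^T+B_qB_q^T&=0,\\
A_q^T\Lambda_q+\Lambda_qA_q+\textstyle\sum_{p\ne q}K_{q,p}^T\Lambda_pK_{q,p}+C_q^TC_q&=0 .
\end{aligned}
\end{equation}
The two sums are assumed there to be positive definite, which gives (\ref{F}) for some $M>0$. The error analysis of \cite{GPAF17} uses (\ref{CL}) only through (\ref{F}). Condition (\ref{R}) always holds for some $\kappa$. The Gramians of \cite{GPLWA20} satisfy (\ref{F}) and (\ref{R}) with $M=0$ and $\kappa=1$.

The reduced system $\hat\Sigma$ keeps the first $r_q$ coordinates in mode $q$, where $1\leqslant r_q\leqslant n_q$. Its matrices are the corresponding leading blocks. Taking leading blocks in (\ref{F}) and (\ref{R}) shows that $\hat\Sigma$ is again $(M,\kappa)$-balanced. We call $\sigma_{q,i}$ the \emph{value} of the $i$th state of mode $q$, and assume that at least one state is discarded.

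\begin{definition}
The error $\cE$ is the supremum of $\|y-\hat y\|_2/\|u\|_2$ over all nonzero $u\in L_2$ and all switching signals with dwell time $\mu$. As in \cite{GPAF17}, let
\[
\beta=\sum_{\ell}\eta_\ell,\qquad \eta_\ell=\max\{\sigma_{q,n_q-\ell+1}:\ n_q-r_q\geqslant\ell\}.
\]
Given $M,\kappa,\mu$, let $c_D$ be the supremum of $\cE/\beta$ over all truncations of $(M,\kappa)$-balanced systems with at most $D$ modes, and let $c=\sup_Dc_D$.
\end{definition}

Throughout, we write
\[
\rho=\kappa e^{-M\mu},\qquad k=\sqrt\rho .
\]
The value $\rho=1$ is the usual threshold in dwell-time stability analysis \cite{Li03}, and we call the corresponding dwell time critical.

We pad $\hat x$ with zeros and put $x_o=x-\hat x$, $x_c=x+\hat x$. These two vectors agree in the discarded coordinates, and $y-\hat y=C_qx_o$. A switch acts on them in two steps. First both are multiplied by $K_{p,q}$. Then, in each discarded coordinate, their two entries are replaced by the mean of these entries.

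\section{Gramians and reset maps}

For $s>0$ and $\tau\geqslant0$, let $\phi_s(\tau)=s/(s^2+\tau)$.

\subsection{Functions of the Gramians}

Let $\cF$ be the class of functions $f(s)=s+R(s)$ on $(0,\infty)$, where
\[
R(s)=\int_{[0,\infty)}\phi_s(\tau)\,d\mathsf m(\tau)<\infty
\]
for a nonnegative measure $\mathsf m$. Note that $R(s)/s$ is nonincreasing. The next lemma is the standard construction of exact interpolation norms between two Hilbert spaces (see \cite[Section 1]{Am14}), applied to Gramians.

\begin{lemma}\label{lem:f}
If $f\in\cF$, then (\ref{F}) and (\ref{R}) remain true when every $\Lambda_q$ is replaced by $f(\Lambda_q)$.
\end{lemma}

\pf{Lemma \ref{lem:f}}
Consider (\ref{F}) and (\ref{R}) without the terms $B_qB_q^T$ and $C_q^TC_q$. The families that solve these homogeneous inequalities form a convex cone. Inverting all members of a positive definite family exchanges the two inequalities of each pair. Hence the cone contains the family $(\Lambda_q+\tau\Lambda_q^{-1})^{-1}$, and therefore the family $R(\Lambda_q)$. Adding this family to $\Lambda_q$ proves the claim. \sq

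\subsection{Reset maps with prescribed action}

For a positive definite $\Lambda$ and a real matrix $X$, define
\[
\cK(\tau;\Lambda,X)=X^T\Lambda(\Lambda^2+\tau I)^{-1}X .
\]
If $\Lambda=\diag(\sigma_i)$ and $X$ has rows $X_i$, this equals $\sum_i\phi_{\sigma_i}(\tau)X_i^TX_i$.

\begin{lemma}\label{lem:K}
If $\cK(\tau;\Lambda',X')\leqslant\cK(\tau;\Lambda,X)$ for all $\tau\geqslant0$, then there is a real matrix $K$ with
\[
KX=X',\qquad K\Lambda K^T\leqslant\Lambda',\qquad K^T\Lambda'K\leqslant\Lambda .
\]
\end{lemma}

For a single column, this is the finite-dimensional case of Ameur's theorem \cite{Am03}. We need two columns. The perturbation step below is as in \cite{Am14}. The rest follows the construction of realizations that are both passive and reciprocal \cite{Wi72,RW11}.

We use the positive real lemma \cite{An67} in the following form. If $(A,B,C)$ is minimal, $A$ is Hurwitz, and $Z(z)=C(zI-A)^{-1}B$ satisfies $Z(i\omega)+Z(i\omega)^*\geqslant0$ for real $\omega$, then some $\Pi>0$ satisfies $A^T\Pi+\Pi A\leqslant0$ and $\Pi B=C^T$.

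\medskip
\pf{Lemma \ref{lem:K}}
Assume $X'\neq0$, since otherwise $K=0$ works. Restrict $\Lambda$ and $\Lambda'$ to the invariant subspaces generated by the columns of $X$ and $X'$, and extend $K$ by zero afterwards. Thus we may assume that both pairs are controllable. The hypothesis is preserved when $(\Lambda',X')$ is replaced by $((1+\epsilon)\Lambda',X'/\sqrt{1+\epsilon})$. The corresponding matrices $K$ stay bounded as $\epsilon\downarrow0$, so we may also assume that $\Lambda$ and $\Lambda'$ have disjoint spectra.

Put $\Xi=\diag(\Lambda,\Lambda')$, $\mathcal J=\diag(I,-I)$ and $Y=\left[\begin{smallmatrix}X\\X'\end{smallmatrix}\right]$. The realization $Z(z)=Y^T\mathcal J(zI+\Xi)^{-1}Y$ is minimal, and
\[
Z(i\omega)+Z(i\omega)^*=2\cK(\omega^2;\Lambda,X)-2\cK(\omega^2;\Lambda',X')\geqslant0 .
\]
Hence there is $\Pi>0$ with
\begin{equation}\label{PR}
\Xi\Pi+\Pi\Xi\geqslant0,\qquad \Pi Y=\mathcal JY .
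\end{equation}
The map $\Pi\mapsto\frac12(\Pi+\mathcal J\Pi^{-1}\mathcal J)$ preserves (\ref{PR}) and positivity. It acts on $U=\mathcal J\Pi$ by $U\mapsto\frac12(U+U^{-1})$. The matrix $U$ is diagonalizable with real nonzero eigenvalues, so its iterates converge to an involution. Passing to the limit, we obtain $\Pi>0$ with (\ref{PR}) and $(\mathcal J\Pi)^2=I$.

The subspaces $E_\pm=\{\xi:\Pi\xi=\pm\mathcal J\xi\}$ are then complementary and $\mathcal J$-orthogonal. For nonzero $\xi\in E_\pm$ we have
\[
\pm\xi^T\mathcal J\xi>0,\qquad \pm\xi^T\Xi\mathcal J\xi=\xi^T\Xi\Pi\xi\geqslant0 .
\]
By the first inequality and a dimension count, $E_+$ is the graph $\{(x,Kx)\}$ of a matrix $K$. By $\mathcal J$-orthogonality, $E_-=\{(K^Tx',x')\}$. The second inequality now gives $K^T\Lambda'K\leqslant\Lambda$ and $K\Lambda K^T\leqslant\Lambda'$. Finally, the columns of $Y$ lie in $E_+$, so $KX=X'$. \sq

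\section{Main results}

\subsection{An error bound}

All our upper bounds come from the next proposition. Its proof uses a storage function in $x_o$ and $x_c$, as in \cite{SR04,GPAF17,GPLWA20}. Time-varying weights in such a function also appear in \cite{SR04}. The additional ingredient here is the choice of $f$.

\begin{proposition}\label{pr:up}
Let $\Sigma$ be $(M,\kappa)$-balanced, $\rho\leqslant1$, $f\in\cF$ and $g>0$. Suppose that each mode satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] $f(s)=g$ for all of its discarded values $s$ (there may be none).
\item[(b)] Exactly one state is discarded, and its value $s$ satisfies
\begin{equation}\label{band}
gk\leqslant f(s)\leqslant\min\{g/k,\ g^2/s\}.
\end{equation}
\end{enumerate}
Then $\cE\leqslant2\sqrt\kappa\,g$.
\end{proposition}

\pf{Proposition \ref{pr:up}}
For each mode $q$ we construct numbers $v_0$, $v_1=\kappa g^2/v_0$ and a continuous, piecewise linear family of positive diagonal matrices $G(v)$, $v_0\leqslant v\leqslant v_1$, with these properties:
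\begin{enumerate}
\item[(i)] $G(v)$ satisfies (\ref{F}) in place of $\Lambda_q$, and its discarded entries equal $v$;
\item[(ii)] $0\leqslant vG'(v)\leqslant G(v)$;
\item[(iii)] $G(v_0)\leqslant f(\Lambda_q)$, $\ G(v_1)\geqslant\kappa f(\Lambda_q)$ and $1\leqslant v_1/v_0\leqslant e^{M\mu}$.
\end{enumerate}
In case (a), take $v_0=g$ and $G(v)=(v/g)f(\Lambda_q)$. In case (b), take $v_0=\min\{f(s),g^2/f(s)\}$ and
\[
G(v)=\Lambda_q+\frac{v-s}{R(s)}R(\Lambda_q)\quad\text{if }v<f(s),\qquad
G(v)=\frac{v}{f(s)}f(\Lambda_q)\quad\text{if }v\geqslant f(s).
\]
By (\ref{band}) we have $\max\{s,gk\}\leqslant v_0\leqslant g$. Property (i) follows from Lemma \ref{lem:f}. Property (iii) follows from $v_0\leqslant f(s)$, $v_1\geqslant\kappa f(s)$ and $\kappa/k^2=e^{M\mu}$. On the second branch (ii) is clear. On the first, it says that $sR(\sigma)\leqslant\sigma R(s)$ for each diagonal entry $\sigma$ of $\Lambda_q$, which holds because $\sigma\geqslant s$.

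On $(T_{i-1},T_i]$, put $v(t)=\min\{v_0e^{M(t-T_{i-1})},v_1\}$ and
\[
Q=G(v),\qquad P=G(\kappa g^2/v),\qquad V=x_o^TQx_o+\kappa g^2\,x_c^TP^{-1}x_c .
\]
By (ii), $\dot Q\leqslant MQ$ and $\frac d{dt}P^{-1}\leqslant MP^{-1}$. By (i), $Q$ and $\kappa g^2P^{-1}$ have the same discarded entries. Between switches,
\[
\dot x_o=A_qx_o+z,\qquad \dot x_c=A_qx_c+2B_qu-z,
\]
where $z$ is the discarded part of $A_q\hat x+B_qu$. The terms with $z$ cancel in $\dot V$, and (i) gives
\begin{align*}
\dot V&\leqslant-|C_qx_o|^2+\kappa g^2\big(4u^TB_q^TP^{-1}x_c-|B_q^TP^{-1}x_c|^2\big)\\
&\leqslant-|y-\hat y|^2+4\kappa g^2|u|^2 .
\end{align*}
At a switch from $p$ to $q$, the function $v$ has reached $v_1$. Property (iii) and Lemma \ref{lem:f} give $K_{p,q}^TQ^+K_{p,q}\leqslant Q$ and $K_{p,q}PK_{p,q}^T\leqslant P^+$, where $+$ marks values after the switch. So multiplication by $K_{p,q}$ does not increase $V$. Averaging the discarded entries of $x_o$ and $x_c$ does not increase it either, since they have equal weights. The result follows by integration, because $V(0)=0$ and $V\geqslant0$. \sq

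\subsection{The exact error for two modes}

\begin{theorem}\label{th:two}
Let $\rho\leqslant1$ and $a>b>0$. Consider all $(M,\kappa)$-balanced systems with two modes in which one state per mode is discarded, with values $a$ and $b$. The supremum of $\cE$ over these systems is $2\sqrt\kappa\,g$, where $k_*=a/\sqrt{a^2+ab-b^2}$ and
\[
g=\begin{cases}
g_1:=a, & k\leqslant b/a,\\[1mm]
g_2:=\frac12\Big(bk+\sqrt{b^2k^2+4(a^2-b^2)}\Big), & b/a\leqslant k\leqslant k_*,\\[2mm]
g_3:=\dfrac{k(a^2-b^2)}{a-bk^2}, & k_*\leqslant k\leqslant1 .
\end{cases}
\]
Moreover, each $2\sqrt\kappa\,g_j$ is a lower bound for this supremum for all $k\leqslant1$.
\end{theorem}

The examples are assembled from three blocks, each of which satisfies (\ref{F}).

\medskip\noindent\emph{Buffers.} These are two retained states with a large value $H$ and dynamics
\[
\dot h_{\rm in}=-\tfrac{\omega+M}2\hin+\sqrt{\omega H}\,u,\qquad
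\dot h_{\rm out}=-\tfrac{\omega+M}2\hout,\qquad y=\sqrt{\omega H}\,\hout .
\]
Let $\chi=\frac{\omega}{\omega+M}(1-e^{-(\omega+M)\mu})$, which tends to $1$ as $\omega\to\infty$. In time $\mu$, the state $\hin$ can be steered from $0$ to $h$ with input energy $h^2/(\chi H)$. In the same time, an initial difference $\hout-\hat h_{\rm out}=h$ produces error energy $\chi Hh^2$.

\medskip\noindent\emph{Rotor of value $s$.} This block has one retained state, one discarded state, no input or output, and
\[
\Lambda=sI_2,\qquad A=-\frac M2I_2+\frac\pi\mu\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
In time $\mu$, its retained state is multiplied by $-e^{-M\mu/2}$ in $\Sigma$ and by $+e^{-M\mu/2}$ in $\hat\Sigma$.

\medskip\noindent\emph{Cascade of value $a$.} This block has states $(x_1,x_2,x_3)=(p_1,d,p_2)$, of which $d$ is discarded, and $\Lambda=aI_3$. With $\gamma=(1,\varpi,1)^T$, let
\[
z_0=\sqrt a\,u,\qquad \dot x_j=-\tfrac12\gamma_j^2x_j+\gamma_jz_{j-1},\qquad z_j=z_{j-1}-\gamma_jx_j,\qquad y=\sqrt a\,(z_0-z_3).
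\]
Then $A+A^T=-\gamma\gamma^T$ and $B=C^T=\sqrt a\,\gamma$. Section $j$ of the cascade has the all-pass transfer function $(z-\gamma_j^2/2)/(z+\gamma_j^2/2)$. Truncation replaces the middle section by the identity. In $\Sigma$, that section converges strongly on $L_2$ to minus the identity as $\varpi\to\infty$. The reduced block has reachability Gramian $aI_2$. Therefore the following hold with arbitrary accuracy.
\begin{enumerate}
\item[(C1)] From rest, an input of energy $\xi^2/a$ produces $p_2=-\hat p_2=\xi$ in finite time.
\item[(C2)] If $p_1=\hat p_1=\xi$, the other states vanish and $u=0$, then the error energy over a long enough finite time is $4a\xi^2$.
\end{enumerate}
We use the block $(\omega A-\frac M2I,\sqrt\omega B,\sqrt\omega C)$. It satisfies (\ref{F}), and as $\omega\to\infty$ both operations take place in vanishing time with the same limiting energies.

\medskip
\pf{Theorem \ref{th:two}}
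\emph{Upper bound.} Apply Proposition \ref{pr:up} with $f(s)=s+\lambda/s$, where $\lambda=\max\{0,b(gk-b)\}$. In the first range, $\lambda=0$ and (\ref{band}) is immediate. In the other two ranges we have $g\geqslant a$ and $f(b)=gk$, so (\ref{band}) holds at $b$. In the second range, $g^2=bkg+a^2-b^2$ and $gk\leqslant a$, which give $f(a)=g^2/a\leqslant g/k$. In the third, $gk\geqslant a$ and $f(a)=g/k\leqslant g^2/a$. In both cases $f(a)\geqslant g\geqslant gk$, so (\ref{band}) also holds at $a$.

\emph{Lower bounds.} Mode 2 consists of the buffers and a rotor of value $b$, whose retained state we call $p$. Mode 1 will have retained states $p_1,p_2$ of value $a$. Put $\zeta=\sqrt{a^2-b^2}$ and $\mathbf v=(\zeta/\sqrt{aH},\sqrt{b/a})^T$. Define the resets by
\begin{equation}\label{res}
1\to2:\quad (\hout,p)^T=\sqrt\kappa\,\mathbf v\,p_2,\qquad\qquad
2\to1:\quad p_1=\sqrt\kappa\,\mathbf v^T(\hin,p)^T,
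\end{equation}
with all other coordinates set to zero. We have
\[
\mathbf v^T\diag(H,b)\mathbf v=a,\qquad a\,\mathbf v^T\diag(H,b)^{-1}\mathbf v=1+\zeta^2/H^2 .
\]
Hence (\ref{R}) holds after $\mathbf v$ is divided by $\sqrt{1+\zeta^2/H^2}$. Each experiment below uses finitely many switches, so we may compute with the limiting values for $H,\omega,\varpi\to\infty$.

For $g_2$, let mode 1 be the cascade, and run modes $1,2,1$ for time $\mu$ each. Fix real numbers $u_1,u_2$. Just before the first switch, use (C1) to reach $p_2=-\hat p_2=\sqrt a\,u_1$ with energy $u_1^2$. In mode 2, the output buffer produces error energy $4\kappa\zeta^2u_1^2$, and the rotor ends at $p=\hat p=-k\sqrt b\,u_1$. Meanwhile, steer $\hin$ to $-\sqrt H\,u_2$ with energy $u_2^2$. After the second switch,
\[
p_1=\hat p_1=-\sqrt{\kappa/a}\,(kbu_1+\zeta u_2).
\]
By (C2), this produces error energy $4\kappa(kbu_1+\zeta u_2)^2$. So the supremum of $\cE$ is at least $2\sqrt\kappa$ times the norm of $\left[\begin{smallmatrix}\zeta&0\\kb&\zeta\end{smallmatrix}\right]$, and this norm is $g_2$.

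For $g_1$, use the same modes with $\mathbf v=(\sqrt{a/H},0)^T$, which satisfies (\ref{R}) for $H\geqslant a$. Switch only once. The input of energy $u_1^2$ now produces error energy $4\kappa a^2u_1^2$.

For $g_3$, let mode 1 be a rotor of value $a$, and let $p_1=p_2$ in (\ref{res}) be its retained state. Alternate between the modes with dwell time exactly $\mu$. During every visit to mode 2, steer $\hin$ to $\sqrt H$ with energy $1$. At the start of the $j$th visit to mode 1 we have $p_1=\hat p_1=\xi_j$, where
\[
\xi_{j+1}=k^2\frac ba\,\xi_j+\sqrt{\kappa/a}\,\zeta,\qquad\text{so that}\qquad \xi_j\to\frac{\sqrt{\kappa a}\,\zeta}{a-bk^2}.
\]
The following visit to mode 2 produces error energy $4k^2\zeta^2\xi_j^2/a$, which tends to $4\kappa g_3^2$. Taking a large but finite number of periods completes the proof. \sq

\begin{corollary}\label{cor:thr}
Let $\rho\leqslant 1$ and $a>b>0$. Consider all $(M,\kappa)$-balanced systems, with any number of modes, in which one state per mode is discarded and its value lies in $[b,a]$. The bound $\cE\leqslant2\sqrt\kappa\,a$ holds for all of them if and only if
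\[
M\mu\geqslant\ln\kappa+2\ln(a/b).
\]
\end{corollary}

\pf{Corollary \ref{cor:thr}}
The condition says that $k\leqslant b/a$. If it holds, apply Proposition \ref{pr:up} with $f(s)=s$ and $g=a$. If it fails, then $g_2>a$. \sq

\subsection{Systems with $D$ modes near the critical dwell time}

Let $S$ be a finite set of positive numbers, and put
\[
g=\sum_{s\in S}s,\qquad w(z)=\prod_{s\in S}\frac{z-s}{z+s},\qquad \nu_s=s\prod_{s'\in S\setminus\{s\}}\frac{s+s'}{s-s'} .
\]
The even rational function $\frac14(2-w(z)-w(-z))$ is a function $\psi$ of $\tau=-z^2$. On the imaginary axis $|w|=1$. Also $w(-z)=1/w(z)$, and $w(z)=1-2g/z+O(z^{-2})$ at infinity. Together with a partial fraction expansion, these facts give
\begin{equation}\label{psi}
\psi=\sum_{s\in S}\nu_s\phi_s,\qquad 0\leqslant\psi(\tau)\leqslant1\ \text{ for }\tau\geqslant0,\qquad \lim_{\tau\to\infty}\tau\psi(\tau)=g^2 .
\end{equation}
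In the next construction, truncating the state of value $s$ transfers approximately the amount $\nu_s\phi_s$ of the functional $\cK$ from $x_c$ to $x_o$. One cycle through the modes transfers approximately $\psi$. By (\ref{psi}), this costs input energy about $1/4$ and yields error energy about $\kappa g^2$.

\begin{proposition}\label{pr:low}
Let $S$ be the disjoint union of sets $S_1,\ldots,S_D$, with $|S|=N$, $\max S=1$ and $\min S=s_0$. Let $\Gamma\geqslant1$ and $0<\varepsilon\leqslant1$. Put $\alpha_1=\nu_1+2\varepsilon$, $\alpha_s=\nu_s$ for $s<1$, and
\begin{gather*}
\delta=\frac\varepsilon D,\qquad \vartheta=\sqrt{\frac{\delta s_0}{8N}},\qquad d_s=\frac{\alpha_s}{2\vartheta},\\
W=1+\sum_{s\in S}\big(|\alpha_s|+2d_s^2\big),\qquad m=\Big\lceil\frac{2\Gamma^2}{s_0^2}\ln\frac{4W}{\delta s_0}\Big\rceil .
\end{gather*}
Suppose that
\begin{equation}\label{near}
0\leqslant1-\rho\leqslant\frac{\delta}{12\,m\,8^mW}.
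\end{equation}
Then there is an $(M,\kappa)$-balanced single-input single-output system in which mode $q$ has discarded values $S_q$ and $2m+2$ retained states, all of value at least $\Gamma$, such that
\[
\cE\geqslant\frac{2\sqrt\kappa\,g}{1+2\varepsilon}.
\]
\end{proposition}

\pf{Proposition \ref{pr:low}}
\emph{Step 1: the modes.} Let $\lambda_j=\Gamma^2(1+j/m)$ for $1\leqslant j\leqslant m$. Mode $q$ consists of the buffers, two retained states of value $\sqrt{\lambda_j}$ for each $j$, and one discarded state for each $s\in S_q$. All states other than the buffers obey $\dot x=-\frac M2x$ and are not connected to the input or output. Thus (\ref{F}) holds.

We shall prescribe the two-column matrix $[x_o\ x_c]$ along a periodic solution, and then obtain the resets from Lemma \ref{lem:K}. We abbreviate $\cK(\tau;\Lambda_q,X)$ to $\cK(X)$. All inequalities between functions of $\tau$ are meant for every $\tau\geqslant0$. Note that $\phi_s\leqslant\phi_1/s_0$ for $s\in S$.

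\emph{Step 2: imitating small values by large ones.} Let $\ell_j$ be the Lagrange polynomials of the nodes $\lambda_j$. The interpolation error of $\lambda\mapsto1/(\lambda+\tau)$ at $\lambda=s^2$ gives
\[
\phi_s(\tau)-\sum_{j=1}^m\frac{s\,\ell_j(s^2)}{\lambda_j+\tau}=\phi_s(\tau)\prod_{j=1}^m\frac{\lambda_j-s^2}{\lambda_j+\tau}.
\]
For $s\in S$, the product lies between $0$ and $e^{-ms_0^2/(2\Gamma^2)}\leqslant\delta s_0/(4W)$. Moreover, $|\ell_j(s^2)|\leqslant|\ell_j(0)|=\frac j{m+j}\binom{2m}m\binom mj$. Hence
\begin{equation}\label{lag}
\Big|\phi_s-\sum_j\frac{s\,\ell_j(s^2)}{\lambda_j+\tau}\Big|\leqslant\frac\delta{4W}\,\phi_1,\qquad |\ell_j(s^2)|\leqslant8^m .
\end{equation}

\emph{Step 3: the states.} Put $J=\diag(1,-1)$ and $E=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. Define $\cT_0=0$ and
\[
\cT_q=\cT_{q-1}+J\sum_{s\in S_q}\alpha_s\phi_s-\delta\phi_1I,\qquad 1\leqslant q\leqslant D .
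\]
Write
\[
\cT_q-E\sum_{s\in S_q}d_s^2\phi_s=\sum_{s\in S}W_{q,s}\phi_s .
\]
The coefficients are symmetric $2\times2$ matrices with $\sum_s\|W_{q,s}\|\leqslant W$. By (\ref{lag}), the matrices
\[
Z_{q,j}=8^mWI+\sum_{s\in S}s\,\ell_j(s^2)W_{q,s}
\]
satisfy $0\leqslant Z_{q,j}\leqslant2\cdot8^mWI$. Let $Y_q$ be the two-column matrix with the block $\lambda_j^{-1/4}Z_{q,j}^{1/2}$ in the two rows of value $\sqrt{\lambda_j}$, the row $(d_s,d_s)$ at each $s\in S_q$, and zero buffer rows. With $\cB=8^mW\sum_j(\lambda_j+\tau)^{-1}$, we obtain from (\ref{lag}) and $m\geqslant1/s_0$ that
\begin{equation}\label{KY}
\|\cK(Y_q)-\cB I-\cT_q\|\leqslant\tfrac\delta4\phi_1,\qquad \cK(Y_q)\leqslant3m\,8^mW\phi_1I .
\end{equation}
Together with (\ref{near}), this gives
\begin{equation}\label{from}
\cK(kY_q)=\rho\,\cK(Y_q)\geqslant\cB I+\cT_q-\tfrac\delta2\phi_1I .
\end{equation}
Let $Y_q^-$ be $Y_q$ with each row $(d_s,d_s)$ replaced by $(d_s-\vartheta,d_s+\vartheta)$. The averaging step of a switch turns $Y_q^-$ into $Y_q$. Since $2d_s\vartheta=\alpha_s$,
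\[
\cK(Y_q^-)=\cK(Y_q)-J\sum_{s\in S_q}\alpha_s\phi_s+\vartheta^2JEJ\sum_{s\in S_q}\phi_s .
\]
The last term has norm at most $2\vartheta^2N\phi_1/s_0=\frac\delta4\phi_1$. By (\ref{KY}),
\begin{equation}\label{to}
\cK(Y_q^-)\leqslant\cB I+\cT_{q-1}-\tfrac\delta2\phi_1I .
\end{equation}

\emph{Step 4: the resets.} For $2\leqslant q\leqslant D$, (\ref{from}) and (\ref{to}) give $\cK(Y_q^-)\leqslant\cK(kY_{q-1})$. Multiply the matrix supplied by Lemma \ref{lem:K} by $\sqrt\kappa$. The resulting reset satisfies (\ref{R}) and
\[
K_{q-1,q}\,kY_{q-1}=\sqrt\kappa\,Y_q^- .
\]
To close the cycle, note that $\cT_D=\diag(\psi+\varepsilon\phi_1,\,-\psi-3\varepsilon\phi_1)$. We can choose $H\geqslant\Gamma$ so large that
\begin{equation}\label{H}
\frac{g^2}{H^2+\tau}\leqslant\psi+\varepsilon\phi_1,\qquad \psi+3\varepsilon\phi_1\leqslant\frac{(1+4\varepsilon)H^2}{H^2+\tau}.
\end{equation}
Indeed, the limit in (\ref{psi}) gives a $\tau_0$ such that both inequalities hold whenever $\tau\geqslant\tau_0$ and $H^2\geqslant g^2+4$. On $[0,\tau_0]$ they hold for large $H$ because $0\leqslant\psi\leqslant1$.

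Let $X$ be $kY_D$ with the row $(0,\sqrt{(1+4\varepsilon)H})$ at $\hin$. Let $X'$ be $Y_1^-$ with the row $(g/\sqrt H,0)$ at $\hout$. By (\ref{from}) and (\ref{to}), $\cK(Y_1^-)+\cT_D\leqslant\cK(kY_D)$. Hence (\ref{H}) yields $\cK(X')\leqslant\cK(X)$, and Lemma \ref{lem:K} gives a reset that satisfies (\ref{R}) and $K_{D,1}X=\sqrt\kappa X'$. All other resets are zero.

\emph{Step 5: the error.} Run the modes cyclically, each for time $\mu$. Apply no input except in mode $D$, where we steer $\hin=\hat h_{\rm in}$ from $0$ to $\frac12\sqrt{(1+4\varepsilon)H}$. By Step 4, there is a periodic solution along which $[x_o\ x_c]$, apart from the buffer rows, moves from $\sqrt\kappa\,Y_q$ to $kY_q$ during mode $q$. In each period, the input energy is $(1+4\varepsilon)/(4\chi)$ and the error energy is $\chi\kappa g^2$.

This solution does not start from rest. It differs from the solution that does by free responses of $\Sigma$ and $\hat\Sigma$. Along a free response, the function $e^{M(t-T_{i-1})}x^T\Lambda_{q_i}x$ has derivative at most $-|y|^2$ by (\ref{F}). It does not increase at switches, by (\ref{R}) and $\rho\leqslant1$. Free responses therefore have finite output energy. Letting the number of periods grow, we obtain
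\[
\cE\geqslant\frac{2\chi\sqrt\kappa\,g}{\sqrt{1+4\varepsilon}} .
\]
Since $\sqrt{1+4\varepsilon}<1+2\varepsilon$, it remains to take $\omega$ large. \sq

\begin{theorem}\label{th:crit}
Prescribe the discarded values of each of $D\geqslant2$ modes, and let $S$ be the set of all of them. For $\rho\leqslant1$, every $(M,\kappa)$-balanced system with these discarded values satisfies
\begin{equation}\label{sum}
\cE\leqslant2\sqrt\kappa\sum_{s\in S}s .
\end{equation}
For $\rho=1$, the right-hand side is the supremum of $\cE$. For every $\Gamma\geqslant1$, this supremum is approached by single-input single-output systems whose retained values are all at least $\Gamma\max S$.
\end{theorem}

\pf{Theorem \ref{th:crit}}
The rational function $f=g(1+w)/(1-w)$ is odd, has positive real part in the right half-plane, and satisfies $f(z)/z\to1$ at infinity. By Foster's theorem \cite{Fo24}, such a function has the form $z+\sum_j\mathsf m_jz/(z^2+\tau_j)$ with $\mathsf m_j,\tau_j\geqslant0$. So $f\in\cF$. Since $f=g$ on $S$, Proposition \ref{pr:up} gives (\ref{sum}).

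Multiplying all $\Lambda_q$ by $\alpha$ and all $B_q,C_q$ by $\sqrt\alpha$ multiplies $\cE$ by $\alpha$, so we may assume $\max S=1$. Assign each $s\in S$ to one mode in which it is prescribed, and apply Proposition \ref{pr:low}. For $\rho=1$, condition (\ref{near}) holds for every $\varepsilon$. Any remaining prescribed values are added as decoupled states with $\dot x=-\frac M2x$ and zero resets. Now let $\varepsilon\to0$. \sq

For $\kappa=1$, the upper bound (\ref{sum}) follows from \cite[Theorems 1 and 2]{GPLWA20}. The case $M=0$, $\kappa=1$ of Theorem \ref{th:crit} shows that the bound $2\sum_q\sum_{i>r_q}\sigma_{q,i}$ of that paper is sharp for every choice of pairwise distinct discarded values. Here $\rho=1$ for every $\mu$, so no fixed dwell time improves it.

\subsection{Dependence of the best constant on the dwell time}

\begin{theorem}\label{th:law}
There is an absolute constant $c_0>0$ with the following property. Let $\rho<1$ and $L=\ln\frac1{1-\rho}$. Then, for every $D\geqslant2$,
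\[
2+c_0\min\{D,L\}\;\leqslant\;\frac{c_D}{\sqrt\kappa}\;\leqslant\;\min\Big\{2D,\ \frac1k\ln\frac{1+k}{1-k}\Big\}.
\]
In particular, $2+c_0L\leqslant c/\sqrt\kappa\leqslant2+L$. Moreover,
\[
c/\sqrt\kappa=2+\rho/4+O(\rho^2)\quad\text{as }\rho\to0 .
\]
For $\rho\geqslant1$ we have $c=\infty$.
\end{theorem}

\pf{Theorem \ref{th:law}}
\emph{Lower bounds.} For $a=1$ and $b=k/2$ we have
\[
g_2=\frac\rho4+\sqrt{1-\frac\rho4+\frac{\rho^2}{16}}\geqslant1+\frac\rho8 .
\]
Theorem \ref{th:two} therefore gives
\begin{equation}\label{small}
c_D/\sqrt\kappa\geqslant2+\rho/4 .
\end{equation}
Next, apply Proposition \ref{pr:low} with $N\geqslant2$ modes, $S_q=\{(N+q)/(2N)\}$ and $\varepsilon=\frac14$. Then $\beta=1$, $s_0>\frac12$, $g>\frac34N$ and
\[
\sum_{s\in S}|\nu_s|\leqslant\sum_{q=1}^N\frac{(4N)^{N-1}}{(q-1)!\,(N-q)!}=\frac{(8N)^{N-1}}{(N-1)!}\leqslant(8e)^N .
\]
Hence $\ln W=O(N)$ and $m=O(\Gamma^2N)$, with absolute constants. So there is an absolute $C\geqslant1$ such that (\ref{near}) holds for $L\geqslant C\Gamma^2N$. The resulting system satisfies
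\begin{equation}\label{large}
\cE\geqslant\sqrt\kappa\,N\beta\qquad\text{if }L\geqslant C\Gamma^2N\text{ or }\rho=1 .
\end{equation}
Take $\Gamma=1$ and put $\xi=\min\{D,L\}$. If $\xi\geqslant6C$, use (\ref{large}) with $N=\lfloor\xi/C\rfloor\geqslant2+\xi/(2C)$. Otherwise use (\ref{small}) and
\[
\rho=1-e^{-L}\geqslant\frac{\xi}{1+\xi}\geqslant\frac{\xi}{7C}.
\]
This proves the lower bound with $c_0=1/(28C)$. For $\rho=1$, (\ref{large}) gives $c=\infty$. For $\rho>1$, the class contains all $(M,e^{M\mu})$-balanced systems, so again $c=\infty$.

\emph{Upper bounds.} The bound $2D$ follows from (\ref{sum}), since $\sum_{s\in S}s\leqslant D\beta$. For the others we truncate in stages, as in \cite{GPAF17}. Stage $\ell$ removes at most one state per mode, of value at most $\eta=\eta_\ell$. By the triangle inequality and Proposition \ref{pr:up}, we have $c\leqslant2\sqrt\kappa\,g/\eta$ whenever some $f\in\cF$ satisfies (\ref{band}) on $(0,\eta]$, with $g/\eta$ independent of $\eta$.

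First take $g=\eta\operatorname{artanh}(k)/k$, which is at least $\eta$, and
\[
f(s)=gk\coth\frac{gk}s=s+\sum_{j\geqslant1}2\tau_j\phi_s(\tau_j),\qquad \tau_j=\Big(\frac{gk}{j\pi}\Big)^2 .
\]
On $(0,\eta]$ we have $gk\leqslant f\leqslant f(\eta)=g$, which implies (\ref{band}). Thus
\[
\frac c{\sqrt\kappa}\leqslant\frac1k\ln\frac{1+k}{1-k}=\sum_{j\geqslant0}\frac{2\rho^j}{2j+1}\leqslant2+L .
\]

For $\rho\leqslant\frac12$, define $\theta\in(0,k]$ by $k=2\theta/(1+\theta^2)$, and take
\[
g=\frac\eta{\sqrt{1-\theta^2}},\qquad f(s)=s+\frac{g^2\theta^2}{s+gk\theta^2}.
\]
This function lies in $\cF$, because $\frac1{s+\alpha}=\frac2\pi\int_0^\infty\phi_s(\omega^2)\frac{\alpha\,d\omega}{\alpha^2+\omega^2}$ for $\alpha>0$. The inequality of arithmetic and geometric means gives $f\geqslant2g\theta-gk\theta^2=gk$. On $(0,\eta]$ we have $sf(s)\leqslant\eta^2+g^2\theta^2=g^2$. Finally, $f$ is convex with $f(0)=g/k$ and $f(\eta)\leqslant g/\sqrt{1-\theta^2}\leqslant g/k$. So (\ref{band}) holds, and
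\[
c/\sqrt\kappa\leqslant\frac2{\sqrt{1-\theta^2}}=2+\frac\rho4+O(\rho^2).
\]
This matches (\ref{small}). \sq

By (\ref{large}), the logarithmic growth persists for any fixed gap $\Gamma$. It occurs for systems with one discarded state per mode whose order and number of modes are $O(L)$.

\begin{remark}
{\rm The suprema above do not change if we require strict inequalities in (\ref{F}) and (\ref{R}), and $\sigma_{q,r_q}>\sigma_{q,r_q+1}$. To see this, replace $A_q$ by $A_q-\epsilon I$ and $K_{p,q}$ by $(1-\epsilon)K_{p,q}$, and then increase the retained values slightly. The error for a fixed input and switching signal on a finite horizon is continuous in $\epsilon$.}
\end{remark}

\subsection{Gramians that solve the coupled Lyapunov equations}

The examples above were required to satisfy only inequalities. They can be extended so as to satisfy (\ref{CL}).

\begin{proposition}\label{pr:CL}
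Let $M>\kappa+1$. Each system constructed in the proofs of Theorem \ref{th:two} and Proposition \ref{pr:low} can be extended, by doubling the modes and adding inputs and outputs, so that the $\Lambda_q$ are the unique solutions of (\ref{CL}) and both sums in (\ref{CL}) are at least $\Lambda_q$. The extension preserves (\ref{R}) and $\beta$, and does not decrease $\cE$.
\end{proposition}

\pf{Proposition \ref{pr:CL}}
Each mode has at most one nonzero incoming reset and one nonzero outgoing reset. Add a copy $q'$ of each mode $q$, with $K_{q,q'}=K_{q',q}=I$ and all other new resets zero. Both sums in (\ref{CL}) now lie between $\Lambda_q$ and $(\kappa+1)\Lambda_q$. By (\ref{F}), the left-hand sides of (\ref{CL}) are negative definite. Append columns to $B_q$ and rows to $C_q$ to make them zero.

Since each $A_q$ is Hurwitz, each system in (\ref{CL}) can be written as $\Lambda=\Lambda^{(1)}+\mathcal L(\Lambda)$. Here $\Lambda^{(1)}>0$ consists of the Gramians of the individual modes, and the linear map $\mathcal L$ preserves positive semidefiniteness. From $\mathcal L(\Lambda)<\Lambda$, its spectral radius is less than $1$, so the solution is unique. The original experiments can still be run, with the new inputs set to zero. \sq

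With $\kappa=1$ and $M=3$, Proposition \ref{pr:CL} and (\ref{large}) show that the worst-case ratio $\cE/\beta$ for the Gramians (\ref{CL}) grows at least like $\ln(1/\mu)$ as $\mu\to0$, even if no reset increases energy.

\begin{remark}\label{rem:false}
{\rm The example for $g_1$ switches only once, and the intervals before and after the switch can be made as long as we wish. Apply Proposition \ref{pr:CL} to it with $\kappa>1$. For each $\epsilon>0$, we obtain a system that meets the assumptions of \cite[Theorem 4.1]{GPAF17} and has $\cE\geqslant(2\sqrt\kappa-\epsilon)\beta$ for every dwell time. So the bound $2\beta$ does not hold as stated in the arXiv version of that paper. Its proof drops an exponential weight from the integral of $4\beta^2|u|^2-|y-\hat y|^2$, although this integrand has no fixed sign. Corollary \ref{cor:thr} and Theorem \ref{th:law} are valid replacements.}
\end{remark}

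\section{Numerical example}

Take $\kappa=1$ and discard one state per mode, with largest value $1$. The table compares the exact worst-case error for two modes with values $1$ and $\frac12$ to the bound of Theorem \ref{th:law} for any number of modes.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\rho=e^{-M\mu}$ & $0.25$ & $0.5$ & $0.8$ & $0.9$ & $1$\\
\hline
two modes, exact & $2$ & $2.121$ & $2.236$ & $2.587$ & $3$\\
any number of modes, upper bound & $2.197$ & $2.493$ & $3.228$ & $3.834$ & $\infty$\\
\hline
\end{tabular}
\end{center}
For these two modes, the value $2$ proposed in \cite{GPAF17} is valid exactly for $\rho\leqslant\frac14$. The value $3$ given by \cite{GPLWA20} is the worst case only at $\rho=1$.

\section{Conclusion}

For $(M,\kappa)$-balanced systems, we have determined up to absolute factors how much the best constant for mode-wise BT exceeds $2\sqrt\kappa$. The excess decays like $e^{-M\mu}$ for slow switching, is positive at every finite dwell time, and diverges logarithmically at the critical one. The worst-case error was found exactly at the critical dwell time, and at every longer dwell time for two modes with one discarded state each.

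We have not determined the optimal coefficient of the logarithm. Also, our lower bounds concern truncation with the given Gramians. They do not exclude better reduced models obtained from other Gramians or by other methods.

\begin{thebibliography}{99}

\bibitem{Am03} Y. Ameur. The Calder\'on problem for Hilbert couples. \emph{Ark. Mat.}, 41:203--231, 2003.

\bibitem{Am14} Y. Ameur. Interpolation between Hilbert spaces. arXiv:1401.6090.

\bibitem{An67} B. D. O. Anderson. A system theory criterion for positive real matrices. \emph{SIAM J. Control}, 5:171--182, 1967.

\bibitem{En84} D. F. Enns. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conf. Decision and Control}, 127--132, 1984.

\bibitem{Fo24} R. M. Foster. A reactance theorem. \emph{Bell Syst. Tech. J.}, 3:259--267, 1924.

\bibitem{Gl84} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39:1115--1193, 1984.

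\bibitem{GPAF17} I. V. Gosea, M. Petreczky, A. C. Antoulas and C. Fiter. Balanced truncation for linear switched systems. arXiv:1712.02158, 2017.

\bibitem{GPLWA20} I. V. Gosea, M. Petreczky, J. Leth, R. Wisniewski and A. C. Antoulas. Model reduction of linear hybrid systems. arXiv:2003.07954, 2020.

\bibitem{KMUV26} M. Kartmann, M. Manucci, B. Unger and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.

\bibitem{LB03} S. Lall and C. Beck. Error-bounds for balanced model-reduction of linear time-varying systems. \emph{IEEE Trans. Automat. Control}, 48:946--956, 2003.

\bibitem{Li03} D. Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{Mo81} B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. \emph{IEEE Trans. Automat. Control}, 26:17--32, 1981.

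\bibitem{PWL13} M. Petreczky, R. Wisniewski and J. Leth. Balanced truncation for linear switched systems. arXiv:1302.0221, 2013.

\bibitem{PGB18} I. Pontes Duff, S. Grundel and P. Benner. New Gramians for linear switched systems: reachability, observability, and model reduction. arXiv:1806.00406, 2018.

\bibitem{RW11} T. Reis and J. C. Willems. A balancing approach to the realization of systems with internal passivity and reciprocity. \emph{Systems Control Lett.}, 60:69--74, 2011.

\bibitem{RDEG} S. Reiter, T. Damm, M. Embree and S. Gugercin. On the balanced truncation error bound and sign parameters from arrowhead realizations. arXiv:2011.07170, 2020.

\bibitem{SR04} H. Sandberg and A. Rantzer. Balanced truncation of linear time-varying systems. \emph{IEEE Trans. Automat. Control}, 49:217--229, 2004.

\bibitem{Wi72} J. C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.}, 45:352--393, 1972.

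\end{thebibliography}

\end{document}
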